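# How Many Rounds Does an Oracle Need? Tight Bounds for Batch Labeling with $k$-ary Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-ary query shows $k$ samples to an oracle, which groups them by class. The batch algorithm of Lahouti, Kostina and Hassibi labels a dataset in rounds of disjoint $k$-ary queries, and its number of rounds grows with the dataset size $L$. We determine the optimal number of rounds, up to absolute constants, for every $k$ and every distribution $\pi$ on $N$ classes. Once each class has expected size at least 100, the optimum is $\Theta(N/k+D_k(\pi))$, where $D_k(\pi)$ is the length of an explicit scalar recursion. The lower bound holds for randomized schemes that know $\pi$ and may err. One deterministic scheme, which knows neither $\pi$ nor $N$, attains it with an order-optimal number of queries. For Zipf classes with exponent $\nu$ and $k=N$, the optimum is $\Theta(1)$, $\Theta(\log^*N)$ or $\Theta(\log\log N)$ according as $\nu<1$, $\nu=1$ or $\nu>1$. We also determine the worst case for all $L\ge400N$. For large enough $L$ it is $\Theta(N)$, whatever the query size.

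**Index Terms.** Labeling datasets, clustering, entity resolution, round complexity, lower bounds.

## I. Introduction

Labeling a dataset costs both money and time. The money depends on the number of questions put to the experts. When many experts work in parallel, the time depends on the number of rounds in which the questions are asked.

Consider a collection of specimens to be sorted by species. In each round the specimens are laid out on trays of at most $k$, and an expert groups the specimens on each tray. A specimen meets $k-1$ others per round and has $N$ possible species, so one may hope to finish in about $N/k$ rounds. A rare species, however, cannot supply a representative for every tray. We ask how much time this shortage costs.

Lahouti, Kostina and Hassibi [1] studied these queries under the name $k$-ary incidence coding ($k$IC). Their batch algorithm splits the current batch at random into queries and keeps one sample from each matched set. For uniform classes with $N\gg k$, it makes about $2N/(k(k-1))$ queries per sample. Its batch shrinks by a factor of at most $k$ per round, so it needs at least $\log_k(L/N)$ rounds on any dataset. In the uniform case, the analysis in [1] corresponds to about $\frac{2N}{k-1}\ln(L/N)$ rounds. They also observe that when one class dominates, a round raises the share of the other classes from $\epsilon$ to about $k\epsilon$ [1, Corollary 4]. Our lower bound shows that this factor $k$ limits every scheme.

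The closest earlier work on disjoint queries is by Devanny, Goodrich and Jetviroj [2], who treat $k=2$. They obtain $O(N\log L)$ rounds in general. Building on parallel fault diagnosis [3], they obtain $O(1)$ rounds when every class holds a constant fraction of the data. They ask whether $O(N)$ rounds always suffice.

Other studies let a sample enter arbitrarily many queries in a round. Then $O(\log\log L)$ deterministic rounds give an order-optimal worst-case query count, also for $k$IC [4], and three randomized rounds suffice with $O(LN\log L)$ pairwise queries [5]. Representatives are never scarce in that setting. The average number of sequential pairwise queries is studied in [6].

Let $\mu(x)$ be the total probability of the classes whose probability is less than $x$. Put

$$w_0=1,\qquad w_{s+1}=f(w_s),\qquad f(w)=\min\{w/2,\ \mu(w/k)\}. \tag{1}$$

The *depth* $D_k(\pi)$ is the first $s$ with $w_s=0$. We prove three results.

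1. Every scheme needs $\Omega(N/k+D_k(\pi))$ rounds when the expected class sizes are at least 100. This is our main result.
2. A deterministic scheme attains this bound for all $\pi$ at once, with an order-optimal number of queries.
3. The optimum has a closed form for Zipf and geometric classes, and in the worst case.

For bounded $k$ the optimum reduces to $\Theta(N)$, the order asked about in [2], and the depth plays no role. Our subject is what happens as $k$ grows. The speedup over pairwise queries is then of order $k$ for uniform classes, of order $\log k$ for geometric classes, and only a constant in the worst case.

Section II fixes the model. Section III gives the lower bound and Section IV the matching scheme. Section V evaluates the optimum, and Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries

### A. Query Model

A query is a set of at most $k$ samples, where $k\ge2$. The oracle returns its partition into classes, without error and without naming the classes. A *round* is a family of pairwise disjoint queries, chosen from the answers to earlier rounds. A scheme is *correct* if it outputs the partition of all $L$ samples into classes. Computation between rounds is free.

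Two samples *meet* when they lie in a common query. A sample is *matched* once it has met another sample of its class.

### B. Data Set and Efficiency

As in [1], the labels are drawn from a class distribution $\pi$. We take them to be independent, with $\pi_1\ge\dots\ge\pi_N>0$ and $N\ge2$. For a fixed dataset, $\hat\pi$ denotes the empirical distribution on its nonempty classes.

Let $T^*(\pi,k,L)$ be the least number of rounds in which some scheme is correct with probability at least $2/3$. The scheme may be randomized and may know $\pi$. Query counts are expressed through the guesswork [7],

$$G(\pi)=\sum_i i\,\pi_i\le (N+1)/2 .$$

The map $f$ in (1) is nondecreasing, and $f(w)=0$ exactly when $w\le k\pi_N$. Since $w_s\le2^{-s}$, the depth is finite. We write $\log$ for the binary logarithm. Implied constants are absolute unless stated otherwise.

### C. Resolving Small Sets

To *resolve* a set is to make every two of its samples meet.

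**Lemma 1.** *For $b\ge k$, any family of disjoint sets of size at most $b$ can be resolved in at most $4b/k$ rounds, with $O(b^2/k^2)$ queries per set.*

*Proof.* Split each set into $g=\lceil b/\lfloor k/2\rfloor\rceil$ possibly empty parts of size at most $\lfloor k/2\rfloor$. Here $2\le g\le4b/k$. Query the union of every two parts, following a round-robin schedule of at most $g$ rounds. ∎

## III. Lower Bound for Batch Processing with $k$IC

Suppose that a fraction $w$ of the dataset is still unlabeled. A class of probability below $w/k$ has too few members to meet all these samples in one round. This suggests that a fraction $\mu(w/k)$ stays unlabeled, as in (1).

A scheme need not move all samples at the same pace, however. Samples that find a rare class early can serve as its representatives, and unmatched samples accumulate negative information. The next theorem shows that these effects are worth only a constant factor.

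**Theorem 1.** *Let $L\pi_N\ge100$. If a scheme uses at most $T$ rounds and is correct with probability at least $2/3$, then*

$$T\ \ge\ \frac1{35}\left(\frac Nk+D_k(\pi)\right).$$

*Its expected number of queries is $\Omega\big(1+L/k+L\,G(\pi)/k^2\big)$.*

*Proof.* See Appendix A. ∎

The proof follows one sample whose label is replaced by a label that matches nothing. Changing one label is a standard device (see, e.g., [8]), and the query bound is a guessing argument in the manner of [7]. The new step is a recursion for the probability that this sample has met a given class. It shows that among the classes with $\pi_j<w_{s-1}/k$, a sample is matched within $r$ rounds with probability at most $35^r(3/4)^s$.

**Remark 1.** The bound on $T$ uses only that a sample meets at most $k-1$ others per round. It therefore holds for arbitrary comparison graphs of that degree. If a sample may enter $c$ queries per round, it holds with $c(k-1)+1$ in place of $k$.

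## IV. An Optimal Query Scheme with Batch Processing

### A. Algorithm Description

We assemble a large set of known members of each common class, and then use these members as representatives in parallel. This two-step plan comes from [2], [3].

The difficulty is to handle all classes of share about $1/k$ deterministically in a constant number of rounds. Dispersers for arbitrary subsets need an extra logarithmic factor in their degree [9]. We avoid it by first resolving blocks of samples and numbering the members of each class within each block. A class is then described by its block counts alone, and there are few such descriptions.

**Lemma 2.** *For every $m\ge1$ there is a map $h_m:[m]\times\mathbb N\to[m]$ such that*

$$\big|\{h_m(u,t):u\in[m],\ 1\le t\le s_u\}\big|>3m/4$$

*whenever $s_1,\dots,s_m$ are nonnegative integers with sum at least $16m$.*

*Proof.* See Appendix B. ∎

We fix these maps once and for all. They do not depend on the data.

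> **Procedure Sieve$(U,b)$.** Here $U$ is a union of classes, $n=|U|$, and $b\ge k$. If $n\le b$, resolve $U$ and output and remove all its classes. Otherwise put $m=\lceil n/b\rceil$ and proceed as follows.
>
> 1. Split $U$ into $m$ blocks of size at most $b$, and resolve them.
> 2. Within each block, number the members of each class $1,2,\dots$. Send a sample with number $t$ in block $u$ to bin $h_m(u,t)$. Resolve the bins that hold at most $2b$ samples.
> 3. Form the graph of matches found in steps 1 and 2. Call a component with at least $m$ samples a *team*. Form $m$ disjoint *panels*, each consisting of one member of every team.
> 4. For each $u$, resolve panel $u$ together with the samples of block $u$ that lie in no panel.
> 5. Output and remove every class that contains a team.

**Lemma 3.** *Sieve$(U,b)$ uses $O(b/k)$ rounds. It outputs only complete, correct classes, and these include every class of $U$ with at least $66n/b$ members.*

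*Proof.* See Appendix B. ∎

> **Algorithm A.** Start with $U$ equal to the dataset, and repeat the following *epoch* until $U$ is empty.
>
> 1. Record $n=|U|$.
> 2. Run Sieve$(U,b)$ on the current $U$ for $b=66k,\ 2\cdot66k,\ 4\cdot66k,\dots$ until $|U|\le n/2$.

### B. Performance Analysis

**Theorem 2.** *Algorithm A is correct on every dataset. On a dataset with at most $N$ classes, it uses $O(N/k+D_k(\hat\pi))$ rounds and $O\big(1+L/k+L\,G(\hat\pi)/k^2\big)$ queries.*

**Corollary 1.** *For all $\pi$, all $k\ge2$ and all $L\ge100/\pi_N$,*

$$T^*(\pi,k,L)=\Theta\!\left(\frac Nk+D_k(\pi)\right).$$

*In expectation, Algorithm A attains both bounds of Theorem 1 up to absolute constants.*

*Proof.* Both statements are proved in Appendix B. ∎

For $N\ge k$, Algorithm A thus retains the $O(N/k^2)$ query rate of [1], while its expected number of rounds is bounded independently of $L$.

## V. Performance Evaluation

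We first evaluate the optimum for the three families of distributions considered in [1], and for geometric classes.

**Corollary 2.** *Let $N\ge k$ and $L\pi_N\ge100$. Then $T^*$ has the following orders, where the constants in the Zipf rows may depend on $\nu$.*

| Class distribution | Optimal number of rounds |
|---|---|
| Uniform | $\Theta(N/k)$ |
| One class with $\pi_1\ge1/2$, the others equal | $\Theta(N/k)$ |
| Zipf, $\pi_i\propto i^{-\nu}$, $0<\nu<1$ | $\Theta(N/k)$ |
| Zipf, $\nu=1$ | $\Theta(N/k+\log^*k)$ |
| Zipf, $\nu>1$ | $\Theta(N/k+\log\log k)$ |
| Geometric, $\pi_i\propto2^{-i}$ | $\Theta(N/\log k)$ |

*Proof.* See Appendix C. ∎

Skew can therefore have opposite effects on the two costs. Geometric classes need only $O(1/k)$ queries per sample, but they need a factor of order $k/\log k$ more rounds than uniform classes.

The next theorem gives the worst case over datasets of a given size.

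**Theorem 3.** *Let $N,k\ge2$ and $L\ge400N$, and put $\ell=\ln(L/N)$. The optimal worst-case number of rounds over datasets with $L$ samples and at most $N$ classes is*

$$\Theta\!\left(\frac Nk+\min\left\{N,\ 1+\frac{\ell}{\ln(2+k\ell/N)}\right\}\right).$$

*This holds both for deterministic schemes and for randomized schemes with error probability at most $1/3$.*

*Proof.* See Appendix C. ∎

For $k=N$ the worst case is $\Theta(\min\{N,\ell/\ln\ell\})$. If $L$ is also at least $N(k+2)^N$, it is $\Theta(N)$ for any $k$. On such datasets, large queries save only a constant factor in time over pairwise queries.

## VI. Concluding Remarks

The time needed for batch labeling has two sources. A sample meets few classes per round, which costs $N/k$. A rare class meets few samples per round, which costs $D_k(\pi)$. Up to constants there is no other obstacle, and minimizing rounds does not conflict with minimizing queries.

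We have not determined leading constants, and those of Algorithm A are large. The maps of Lemma 2 are obtained by counting. A random map works with probability at least $1-0.93^m$, and a bad map affects only the cost of the algorithm, but an explicit construction would be of interest. It also remains to find the analogue of the depth for an oracle that makes errors.

## Appendix A. Proofs of Section III

### A. The Ghost Run

Let $Y_x$ be the label of sample $x$. Regard the scheme as deterministic given a seed that is independent of the labels. All runs below use the same seed, and we include the seed whenever we condition on answers or on the other samples' labels. If the scheme receives answers that no dataset with at most $N$ classes could produce, we let it stop.

The *ghost run* of $x$ is the run in which $Y_x$ is replaced by a new label held by no other sample. Let $\tau_j^x$ be the first round of this run in which $x$ meets class $j$, or $\infty$ if there is none. Put

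$$W_r^x=\sum_j\pi_j\mathbf 1\{\tau_j^x>r\}.$$

These variables are independent of $Y_x$. We omit the superscript when $x$ is uniformly random, and write $u_j(r)=P(\tau_j\le r)$.

If $Y_x=j$, the actual run and the ghost run receive the same answers before round $\tau^x_j$. They therefore ask the same queries up to and including that round. So $x$ is matched within $r$ rounds exactly when $\tau^x_{Y_x}\le r$. This has two consequences.

- **(F1)** The expected number of class-$j$ samples matched within $r$ rounds is $L\pi_ju_j(r)$.
- **(F2)** Given the other labels, $x$ is unmatched after $r$ rounds with probability $W_r^x$. When it is unmatched, $W_r^x$ is the total probability of the classes that it has not met in the actual run.

**Lemma 4.** *Under the hypotheses of Theorem 1, every set $S$ of classes satisfies*

$$\sum_{j\in S}u_j(T)\ge0.6\,|S|-1 .$$

*Proof.* Let $n_j$ be the size of class $j$. Then $E(L\pi_j-n_j)^+=\frac12E|n_j-L\pi_j|\le\frac12\sqrt{L\pi_j}$. For uniformly random $x$ it follows that

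$$P(\text{correct}\mid Y_x=j)=\frac{E[n_j\mathbf 1\{\text{correct}\}]}{L\pi_j}\ge\frac23-\frac1{2\sqrt{L\pi_j}}\ge\frac23-\frac1{20}.$$

Now fix $x$, the seed and the other labels. All values $Y_x=j$ with $\tau_j^x>T$ lead to the same output. Among those values that also occur on another sample, the output is correct for at most one. Class $j$ is absent from the other samples with probability $(1-\pi_j)^{L-1}\le e^{-99}$. Hence

$$\sum_{j\in S}P(\text{correct}\mid Y_x=j)\le\sum_{j\in S}u_j(T)+1+|S|e^{-99}.$$

The two displays give the claim. ∎

### B. Progress in One Round

**Lemma 5.** *For every class $j$, every $r\ge0$ and every $w>0$,*

$$u_j(r+1)\le\Big(1+\frac{k\pi_j}{w}\Big)\big(u_j(r)+P(W_r<w)\big)+k\pi_j\,E\!\left[\frac{\mathbf 1\{W_r\ge w\}}{W_r}\right].$$

*Proof.* Consider the actual run after $r$ rounds. Call $x$ *hidden* if it is unmatched and $W_r^x\ge w$, and *exposed* otherwise. Let $e_j$ be the expected number of exposed samples of class $j$. By (F1) and the independence of $W_r^x$ and $Y_x$,

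$$e_j\le L\pi_j\big(u_j(r)+P(W_r<w)\big).$$

A class-$j$ sample matched within $r+1$ rounds is either exposed, or is a hidden sample $x$ that meets a classmate $y$ in round $r+1$. In the second case $x$ and $y$ have not met before. We bound the expected number of such ordered pairs $(x,y)$.

Let $H$ be the record of the first $r$ rounds. It determines which samples have met, which are matched, and the queries of round $r+1$. Given $H$, the labels follow the product distribution conditioned on agreeing with the recorded answers. For an unmatched sample, these answers say only that it differs from the samples it has met.

*Pairs with $y$ exposed.* Condition on $H$ and on all labels except $Y_x$. Since $x$ and $y$ have not met, (F2) shows that this determines whether $x$ is hidden and whether $y$ is exposed. If $x$ is hidden, then $Y_x=j$ has conditional probability at most $\pi_j/W_r^x\le\pi_j/w$. Each $y$ has fewer than $k$ partners in the round. These pairs therefore contribute at most $(k\pi_j/w)e_j$.

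*Pairs with $y$ hidden.* Condition on $H$ and on all labels except $Y_x$ and $Y_y$. For two unmatched samples that have not met, this determines $W_r^x$ and $W_r^y$, and their labels are conditionally independent. Both labels equal $j$ with probability at most

$$\frac{\pi_j^2}{W_r^xW_r^y}\le\frac{\pi_j^2}2\left(\frac1{(W_r^x)^2}+\frac1{(W_r^y)^2}\right).$$

Each sample has fewer than $k$ partners, so these pairs contribute at most

$$k\pi_j^2\sum_xE\!\left[\frac{\mathbf 1\{x\text{ hidden}\}}{(W_r^x)^2}\right]=k\pi_j^2L\,E\!\left[\frac{\mathbf 1\{W_r\ge w\}}{W_r}\right],$$

where the equality is (F2). Add $e_j$ to the two contributions, divide by $L\pi_j$, and use (F1). ∎

### C. Proof of Theorem 1

*The term $N/k$.* In its ghost run, a sample meets at most $T(k-1)$ classes. Applying Lemma 4 to all classes gives $T(k-1)\ge0.6N-1\ge N/10$. Thus $T\ge1$ and $N/k\le10T$.

*The depth.* Write $D=D_k(\pi)$. We show that $D\le25T$, and may assume $D\ge2$. Let $J_0$ be the set of all classes, and for $s\ge1$ let

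$$J_s=\{j:\pi_j<w_{s-1}/k\}.$$

By (1), $\pi(J_s)\ge w_s>0$ for $0\le s<D$. For these $s$ define

$$U_s(r)=\frac1{\pi(J_s)}\sum_{j\in J_s}\pi_ju_j(r).$$

If $W_r<w_s/2$, the ghost has met more than half of $J_s$ by probability mass. Markov's inequality gives

$$P(W_r<w_s/2)\le2U_s(r). \tag{2}$$

Fix $1\le s<D$ and take $w=w_{s-1}/2$. Split the event $W_r\ge w$ into the event $W_r\ge w_0/2$ and the events $w_{i+1}/2\le W_r<w_i/2$ for $0\le i\le s-2$. By (2),

$$E\!\left[\frac{\mathbf 1\{W_r\ge w\}}{W_r}\right]\le\frac2{w_0}+\sum_{i=0}^{s-2}\frac{4U_i(r)}{w_{i+1}}.$$

For $j\in J_s$ we have $k\pi_j<w_{s-1}=2w$. Also $w_{s-1}/w_i\le2^{i-s+1}$ for $i\le s-1$. Averaging Lemma 5 over $J_s$ therefore gives

$$U_s(r+1)\le3U_s(r)+6U_{s-1}(r)+2^{2-s}+16\sum_{i=0}^{s-2}2^{i-s}U_i(r). \tag{3}$$

We claim that

$$U_s(r)\le35^r(3/4)^s\qquad(0\le s<D). \tag{4}$$

This is clear if $r=0$ or $s=0$. If it holds at $r$, the four terms on the right of (3) are at most $35^r(3/4)^s$ times $3$, $8$, $8/3$ and $16\sum_{d\ge2}(2/3)^d=64/3$, respectively. These four numbers sum to 35, which proves (4) by induction.

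Choose $j\in J_{D-1}$ with $u_j(T)\le U_{D-1}(T)$. By Markov's inequality, the classes $j'\in J_{D-2}$ with $u_{j'}(T)\le2U_{D-2}(T)$ carry at least half of $\pi(J_{D-2})$. Since $\pi_j<w_{D-2}/k\le\pi(J_{D-2})/2$, one of them differs from $j$. Lemma 4 for $S=\{j,j'\}$, together with (4), gives

$$\tfrac15\le U_{D-1}(T)+2U_{D-2}(T)\le5\cdot35^T(3/4)^D.$$

Hence $(4/3)^D\le25\cdot35^T\le35^{2T}$, and so $D\le25T$. Adding $N/k\le10T$ proves the bound on rounds.

*The number of queries.* Let $a_j$ be the expected number of queries containing a uniformly random sample $x$, given $Y_x=j$. By Lemma 4, the ghost enters some query with probability at least $1/10$. Its first query is asked whatever its label is. So $a_j\ge1/10$ for all $j$, and the expected number of queries is at least $1/10$.

If $j$ is the $t$-th class met by the ghost, with ties broken arbitrarily, then $x$ enters at least $t/k$ queries when $Y_x=j$. Let $M_i$ be the number of classes among $1,\dots,i$ that the ghost meets. For $i\ge2$, Lemma 4 gives $EM_i\ge i/10$, so

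$$\sum_{j\le i}a_j\ge\frac{EM_i^2}{2k}\ge\frac{i^2}{200k}\ge\sum_{j\le i}\frac j{200k}.$$

The inequality between the outer terms also holds for $i=1$. Since $\pi$ is nonincreasing, summation by parts gives $\sum_j\pi_ja_j\ge G(\pi)/(200k)$. The expected number of queries is at least $(L/k)\sum_j\pi_ja_j$, and the claim follows. ∎

## Appendix B. Proofs of Section IV

### A. Proof of Lemma 2

By decreasing some $s_u$, it suffices to treat vectors with sum exactly $16m$. There are at most $\binom{17m}m\le(17e)^m$ of them. Choose the values $h_m(u,t)$ for $t\le16m$ independently and uniformly, and the other values arbitrarily.

For a given vector, all $16m$ values fall in a given set of at most $3m/4$ bins with probability at most $(3/4)^{16m}$. There are at most $2^m$ sets of bins. The failure probability is thus at most $\big(34e(3/4)^{16}\big)^m<0.93^m$. ∎

### B. Proof of Lemma 3

The case $n\le b$ follows from Lemma 1, so let $n>b$. There are at most $n/m\le b$ teams. Each of steps 1, 2 and 4 therefore resolves disjoint sets of size at most $2b$, which takes $O(b/k)$ rounds.

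The sets in step 4 partition $U$, and each contains a member of every team. For each sample and each team, we thus learn whether they belong to the same class. Hence the output classes are complete and correct.

Since $m\le2n/b$, it remains to show that a class with at least $33m$ members contains a team. Suppose instead that all its components have fewer than $m$ samples. Adding components one at a time gives a union $A$ of components with $16m\le|A|<17m$. The rest of the class, $A'$, has more than $16m$ samples.

By step 1, the members of the class in any one block lie entirely in $A$ or entirely in $A'$. So the samples of $A$ in block $u$ carry the numbers $1,\dots,s_u$ for some $s_u\ge0$. By Lemma 2, $A$ reaches more than $3m/4$ bins, and the same holds for $A'$. More than $m/2$ bins thus receive samples of both.

Since $n\le mb$, fewer than $m/2$ bins hold more than $2b$ samples. Some resolved bin therefore matches a sample of $A$ with a sample of $A'$. This contradicts the choice of $A$ as a union of components. ∎

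### C. Proof of Theorem 2

Correctness follows from Lemma 3. Every epoch ends, at the latest, when $b\ge n$. Let $\hat f$ be the map (1) for $\hat\pi$.

The first call of an epoch removes every class with at least $n/k$ members, and the epoch at least halves $U$. The fraction of the dataset left after the epoch is therefore at most $\hat f(n/L)$. By monotonicity there are at most $D_k(\hat\pi)$ epochs.

Let epoch $e$ start with $n_e$ samples and end with parameter $b_e$. It takes $O(b_e/k)$ rounds. To bound $\sum_eb_e$, lay the classes along $(0,L]$ in increasing order of size, each as an interval whose length is its size. Let $\sigma(p)$ be the size of the class at position $p$. Integrating class by class gives

$$\int_0^L\frac{dp}{\sigma(p)}\le N,\qquad\int_0^L\frac{p\,dp}{\sigma(p)}\le L\,G(\hat\pi). \tag{5}$$

Suppose $b_e>66k$. The call with parameter $b_e/2$ then left more than $n_e/2$ samples, all in classes of size below $132n_e/b_e$. So $\sigma(p)<132n_e/b_e$ for $p\le n_e/2$, and

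$$b_e\le528\int_{n_e/4}^{n_e/2}\frac{dp}{\sigma(p)},\qquad n_eb_e\le2112\int_{n_e/4}^{n_e/2}\frac{p\,dp}{\sigma(p)}.$$

The intervals $(n_e/4,n_e/2]$ are disjoint, and $\sum_en_e\le2L$. Including the epochs with $b_e=66k$, we obtain from (5)

$$\sum_eb_e\le66kD_k(\hat\pi)+528N,\qquad\sum_en_eb_e\le132kL+2112\,L\,G(\hat\pi).$$

The first inequality bounds the rounds.

By Lemma 1, a call with $|U|>b$ makes $O(mb^2/k^2)=O(|U|b/k^2)$ queries. A call with $|U|\le b$ ends the algorithm. It makes $O(1+|U|b/k^2)$ queries, by Lemma 1 with size $\max\{|U|,k\}$. The total is $O(1+\sum_en_eb_e/k^2)$, and the second inequality bounds it. ∎

### D. Proof of Corollary 1

Call class $i$ *atypical* if its size $n_i$ lies outside $[L\pi_i/2,\,2L\pi_i]$. In that case $n_i\le2(n_i-L\pi_i)^2/(L\pi_i)$. The number $Z$ of samples in atypical classes therefore satisfies $EZ\le2N$.

Put $z=Z/L$, and let $\hat\mu$ be the function $\mu$ for $\hat\pi$. Then $\hat\mu(x)\le2\mu(2x)+z$. Writing powers for iterates, we get $\hat f^2(w)\le\hat\mu(w/(2k))\le2\mu(w/k)+z$. It follows that

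$$\hat f^4(w)\le\min\left\{\frac w2,\ \frac{2\mu(w/k)+z}4\right\}\le\max\{f(w),z\}.$$

By monotonicity and induction, $\hat f^{4s}(1)\le\max\{w_s,z\}$. After $4D_k(\pi)$ steps the iterate is thus at most $z$. After $\lceil Z/k\rceil$ further steps it is at most $k/L$, and one more step makes it zero. Hence

$$E\,D_k(\hat\pi)\le4D_k(\pi)+2N/k+2 .$$

Sorting the classes in decreasing order minimizes the sum that defines $G$, so also $E\,G(\hat\pi)\le G(\pi)$. Theorem 2 now gives the bounds in expectation.

Stopping Algorithm A after three times its expected number of rounds leaves it correct with probability at least $2/3$. This bounds $T^*$ from above, and Theorem 1 bounds it from below. ∎

## Appendix C. Proofs of Section V

We first record two facts about $D=D_k(\pi)$. Since $w_s$ at least halves at each step,

$$\sum_{s<D}\frac{w_{s+1}}{w_s}\le\sum_{s<D}\frac{\mu(w_s/k)}{w_s}=\sum_i\ \sum_{s:\,w_s>k\pi_i}\frac{\pi_i}{w_s}\le\frac{2N}k. \tag{6}$$

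Next, consider the chain $J_0\supseteq\dots\supseteq J_D=\emptyset$ from Appendix A. At most $N$ of its inclusions are strict. If $J_{s+1}=J_s$, then $\mu(w_s/k)=\pi(J_s)\ge w_s$, which by (6) happens at most $2N/k$ times. Hence

$$D\le2N. \tag{7}$$

### A. Proof of Corollary 2

By Corollary 1 it suffices to estimate $D$, up to constant factors and an additive $O(N/k)$. By (7), we may assume that $k$ exceeds a suitable constant.

*The first three rows.* For $0\le\nu<1$ we have $\pi_N\ge(1-\nu)/N$. Halving alone then gives $D=O(1+\log(N/k))$. With one dominant class, $w_1\le1-\pi_1=(N-1)\pi_N$, and the same bound follows.

*Zipf with $\nu\ge1$.* Write $\pi_i=i^{-\nu}/\eta$ and put

$$S(a)=\sum_{a<i\le N}i^{-\nu},\qquad y_s=(k^{\nu-1}\eta w_s)^{1/\nu}.$$

Then $\pi_i<w_s/k$ exactly when $i>k/y_s$, so (1) becomes

$$y_{s+1}=\min\left\{2^{-1/\nu}y_s,\ \big(k^{\nu-1}S(k/y_s)\big)^{1/\nu}\right\}.$$

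Here $y_{s+1}=0$ exactly when $y_s\le k/N$. Once $y_s=O(N/k)$, only $O(1+\log(N/k))$ steps remain.

Let $\nu>1$. Then $y_0=\Theta(k^{1-1/\nu})\le k$, and $S(a)=\Theta(a^{1-\nu})$ for $1\le a\le N/2$. So $y_{s+1}=\Theta(y_s^{1-1/\nu})$ while $y_s\ge2$. As long as $y_s$ exceeds a large constant, each step multiplies $\ln y_s$ by a factor between two constants in $(0,1)$. This phase lasts $\Theta(\log\log k)$ steps.

Let $\nu=1$. Then $\ln N\le y_0\le1+\ln N$, and $S(a)\le1+\ln(N/a)$ for $0<a\le N$. Thus $y_{s+1}\le2\ln y_s$ while $y_s\ge eN/k$. This phase lasts $O(\log^*N)=O(\log^*k+N/k)$ steps.

For the lower bound at $\nu=1$ we may assume $N\le k^2$, since otherwise $N/k$ dominates. Then $y_0\le k$. Since $S(a)\ge\ln(N/(2a))$ for $1\le a\le N$, we have $y_{s+1}\ge\ln(y_s/2)$ while $y_s\ge2$. Hence $D=\Omega(\log^*k)$.

*Geometric classes.* Here $x/2\le\mu(x)\le2x$ for $\pi_N<x\le1/2$. Until $w_s\le k\pi_N$, each step multiplies $w_s$ by a factor between $1/(2k)$ and $\min\{1/2,2/k\}$. Since $\pi_N=\Theta(2^{-N})$, we get $D=\Theta(N/\log k)$. ∎

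### B. Proof of Theorem 3

Put $\kappa=k/N$ and $\lambda=\ell/\ln(2+\kappa\ell)$.

*Upper bound.* Apply (1) to $\hat\pi$, and let $d=D_k(\hat\pi)-2$. By Theorem 2 and (7), it suffices to show that $d\ge16/\kappa$ implies $d\le4\lambda$.

Since $w_{d+1}>0$, we have $w_d>k/L$. By (6) and the inequality of arithmetic and geometric means, $w_d\le(2/(\kappa d))^d$. Using $1/\kappa\le d\le2^d$, we obtain

$$(\kappa d/2)^d<L/k=e^\ell/\kappa\le2^de^\ell .$$

Put $y=\kappa d\ge16$ and $v=\kappa\ell$. Since $y/4\ge\sqrt y$, the display gives $y\ln y<2v$.

If $y^2\ge2+v$, then $y<4v/\ln(2+v)$. Otherwise $v>254$, and $y<\sqrt{2+v}\le4v/\ln(2+v)$. In both cases $d\le4\lambda$.

*Lower bound.* Now put

$$d=\min\{N,\ 1+\lfloor\lambda/18\rfloor\},\qquad c=\lfloor N/d\rfloor,\qquad q=2+k/c .$$

For each $i=0,\dots,d-1$, let $\pi$ have $c$ classes of probability $aq^{-i}$, where $a$ normalizes the total to one. The number of classes, $cd$, lies between $\max\{2,N/2\}$ and $N$. Since $q\ge2$, we have $1/a\le2N$.

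We claim that $w_i\ge caq^{-i}$ for $i<d$. This holds for $i=0$. If it holds for some $i<d-1$, then $w_i/k>aq^{-i-1}$ because $q>k/c$. Both $\mu(w_i/k)$ and $w_i/2$ are then at least $caq^{-i-1}$. This proves the claim, so $D_k(\pi)\ge d$.

It remains to check the size of the smallest class. Since $\ell\ge\ln400$, we have $d\le\ell$ and $e^{\ell/9}\le e^\ell/200$. Also $q\le2+2\kappa d\le(2+\kappa\ell)^2$. Therefore

$$q^{d-1}\le(2+\kappa\ell)^{\lambda/9}=e^{\ell/9}\le\frac L{200N},$$

and the smallest class has expected size $Laq^{1-d}\ge100$.

A scheme that is correct with probability at least $2/3$ on every dataset with at most $N$ classes has the same guarantee under $\pi$. By Theorem 1, it needs at least $(N/(2k)+d)/35$ rounds, which has the stated order. ∎
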